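# The Number of Kernels in Aggregated Two-sample Tests for Poisson Processes: Polynomial Lower Bounds and Trade-offs

Claude

*Autonomous unpublished manuscript*

**Abstract**

Two Poisson processes can be compared by computing $M$ kernel statistics and rejecting when one of them exceeds a critical value derived from the pooled sample. We study how the power depends on $M$. We first prove a converse, up to logarithms, to the oracle inequalities of Fromont, Laurent, Lerasle and Reynaud-Bouret. It holds for Mercer kernels with a small enough diagonal and for intensities whose ratio is uniformly close to one. We then consider intersections of Besov and weak Besov bodies, in the range where sparsity governs the minimax rate. With $n$ the scale of the sample size, we determine the best separation rate for every $M\le n$, up to logarithms. There is one answer for fixed Mercer kernels of the above type, and a better one for random or learned kernels whose off-diagonal Gram matrices have no large negative eigenvalue. For arbitrary kernels, a weaker bound shows that $n^{o(1)}$ of them cannot improve on the exponent achieved by one.

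**Keywords:** Two-sample problem, Poisson process, kernel methods, aggregation methods, lower bounds, weak Besov bodies.

## 1. Introduction

This paper deals with testing whether two independent Poisson processes have the same intensity. Fromont et al. (2012) proposed to calibrate kernel $U$-statistics by a wild bootstrap, and to aggregate a finite collection of the resulting tests in the manner of Baraud et al. (2003). Their oracle inequalities say that the aggregated test is nearly as good as its best member. With collections of subsets of the Haar basis, this yields optimal rates over weak Besov bodies, which model intensities with localized spikes (Fromont et al., 2011, 2013). Aggregation has since become standard in kernel testing (Schrab et al., 2023), sometimes with kernels chosen from the pooled sample (Biggs et al., 2023).

The collections used for weak Besov bodies are large. They contain a kernel for each Haar coefficient, hence almost as many kernels as observations. Could a much smaller collection do as well? The oracle inequalities do not settle this, since many tests might together detect an alternative that none detects alone.

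The limits of a single quadratic statistic are well understood: see Cai and Low (2005) for quadratic functionals and Ermakov (2018) for tests. Lepski and Spokoiny (1999) give optimal non-quadratic tests for inhomogeneous signals. Work on computational cost, such as Schrab et al. (2022) and Choi et al. (2026), reduces the cost of each statistic. To our knowledge, the number of statistics needed against sparse alternatives has not been determined.

Our first contribution is a converse to the oracle inequalities. Consider Mercer kernels with a small enough diagonal, and intensities whose ratio is uniformly close to one. If every statistic has a polylogarithmically small signal-to-noise ratio, then a level $\alpha$ aggregated test has power at most $4\alpha+o(1)$, whatever its critical values.

Our second and main contribution is the trade-off, up to logarithms, between the number of kernels and the separation rate over weak Besov bodies in the sparse range. The rate is constant up to a polynomial number of kernels, and then decreases like a power of that number until it reaches the minimax rate. For fixed Mercer kernels as above, the size of the thresholding collection is essentially optimal on the largest of these bodies. Random collections can nevertheless be polynomially smaller. Under a spectral condition, learning the kernels from the pooled sample gains nothing more.

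Our third contribution needs no condition on the kernels and allows any rule for combining their decisions. Its exponent is weaker, but it still shows that polynomially many kernels are necessary to reach the minimax rate over these bodies.

Section 2 describes the model and the tests. The converse is stated in Section 3, and the bounds on the number of kernels in Section 4. Proofs are in the appendices. We treat the Poisson model only.

## 2. The two-sample problem and aggregated tests

**The Poisson process model.** Let $Z^{(1)}$ and $Z^{(2)}$ be independent Poisson processes on a space $\mathcal Z$. They have bounded integrable intensities $s_1,s_2$ with respect to $n\nu$, where $\nu$ is non-atomic and $\sigma$-finite. We test $(H_0)$ "$s_1=s_2$". Write $Z=\{Z_1,\dots,Z_N\}$ for the pooled process, and set $\varepsilon_i^0=1$ or $-1$ according as $Z_i$ comes from $Z^{(1)}$ or $Z^{(2)}$. Put
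$$\bar n=n\int(s_1+s_2)\,d\nu,\qquad d\pi=\frac n{\bar n}(s_1+s_2)\,d\nu,\qquad f=\frac{s_1-s_2}{s_1+s_2},$$
with $0/0=0$. Then $N$ is Poisson with mean $\bar n$, and given $N$ the points are i.i.d. with law $\pi$. Given $Z$, the marks are independent with means $f(Z_i)$ (Fromont et al., 2012, Proposition 6). Replacing both intensities by their average gives a null distribution with the same law of $Z$ and uniform marks.

**Kernel statistics.** For a symmetric kernel $K$, let $G_K$ be the matrix with entries $K(Z_i,Z_j)$ off the diagonal and zeros on it. Set
$$T_K=\sum_{i\ne j}K(Z_i,Z_j)\varepsilon_i^0\varepsilon_j^0,\qquad B_K=\bar n^2\iint K^2\,d\pi\,d\pi .$$
Under the associated null distribution, $T_K$ has variance $2B_K$. A Mercer kernel is a measurable kernel of the form $K(z,z')=\langle\psi(z),\psi(z')\rangle$ in a separable Hilbert space. The Frobenius norm and the smallest eigenvalue of a matrix are denoted by $\|\cdot\|_F$ and $\lambda_{\min}$.

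**Aggregated tests.** Let $U$ be auxiliary randomness, independent of the data. An aggregated test with $M$ kernels is
$$\Phi=\mathbf 1\{T_{K_m}>q_m\text{ for some }m\le M\},\tag{1}$$
where the $q_m$ are measurable functions of $(Z,U)$. This includes the tests of Fromont et al. (2012), with any weights and with exact or simulated quantiles.

The kernels are *fixed* if they are deterministic, and *learned* if they are measurable functions of $(Z,U)$. In neither case may they use the marks. We only require level $\alpha$ unconditionally, and all error probabilities include the randomness of $U$.

## 3. A converse to the oracle inequalities

Given $(Z,U)$, the rejection region of (1) is a union of quadratic threshold sets in $\{-1,1\}^N$. We begin with an inequality for such unions. Let $P_0$ be the uniform law on the cube.

**Proposition 1** *There are absolute constants $c_0,C>0$ with the following property. Let $\ell\ge\max(1,\ln N)$. Let $G_1,\dots,G_M$ be symmetric $N\times N$ matrices with zero diagonal such that*
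$$\lambda_{\min}(G_m)\ge-c_0\ell^{-7}\|G_m\|_F .$$
*For arbitrary $q_m$, put $\mathcal R=\bigcup_m\{x:x^\top G_mx>q_m\}$. Let $y$ have independent $\pm1$ coordinates and mean $u$, where $\|u\|_\infty\le c_0\ell^{-4}$, and put $w=y-u$. Then*
$$\mathbb P(y\in\mathcal R)\le4P_0(\mathcal R)+\mathbb P\big(\exists m:\ y^\top G_my-w^\top G_mw>c_0\ell^{-3}\|G_m\|_F\big)+CMe^{-\ell}.$$

The proof shows that a small random perturbation carries a typical point near $\mathcal R$ into $\mathcal R$ with probability at least $1/4$. The result is a quadratic counterpart of the boundary estimates for polytopes of Nazarov (2003) and O'Donnell et al. (2022).

**Theorem 2** *There are absolute constants $c,C>0$ with the following property. Suppose that $\bar n\ge8$, and put $\zeta=c\,(\ln(2\bar nM))^{-10}$. Assume that $|s_1-s_2|\le\zeta(s_1+s_2)$. Let $K_1,\dots,K_M$ be fixed, nonzero, bounded Mercer kernels such that, for every $m$,*
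$$\sup_zK_m(z,z)\le\zeta\sqrt{B_{K_m}}\qquad\text{and}\qquad\mathbb E_{s_1,s_2}[T_{K_m}]\le\zeta\sqrt{B_{K_m}} .$$
*Then every level $\alpha$ test (1) based on these kernels satisfies*
$$\mathbb P_{s_1,s_2}(\Phi=1)\le4\alpha+C/\bar n .$$

*Comments.*

1. In the other direction, the Bonferroni bootstrap test has power at least $1-\beta$ once $\mathbb E[T_{K_m}]\ge C(\alpha,\beta)\ln(2M)\sqrt{B_{K_m}}$ for some $m$. This follows from Proposition 2 of Fromont et al. (2013) and (9) below. Under the hypotheses on the diagonal and on $|s_1-s_2|$, the largest signal-to-noise ratio thus determines detectability up to logarithms.

2. A union bound cannot prove Theorem 2. The single tests may be strongly dependent, so their sizes may add up to almost $M\alpha$. The data-driven level correction of Fromont et al. (2012) is designed to exploit this dependence.

3. Some logarithm is necessary. On $[0,1]$, take orthonormal $\pm1$-valued functions $\psi_m$, the kernels $\psi_m\otimes\psi_m$, and $s_{1,2}=1\pm t(2n)^{-1/2}\sum_m\psi_m$. Each signal-to-noise ratio equals $t^2$. As $n\to\infty$, the variables $T_{K_m}/(2n)$ converge jointly to $(g_m+t)^2-1$, with $g_m$ independent standard Gaussian. Let $\mathbb P(|g_1|>z)=\alpha/M$. The limiting second kind error of the Bonferroni test is at most $\exp(-\alpha e^{-t^2/2}\cosh(tz))$. For large $M$, this is below $\beta$ when $t^2=C(\alpha,\beta)/\ln M$.

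## 4. Separation rates with a given number of kernels

Now let $\mathcal Z=[0,1]$, let $\nu$ be the Lebesgue measure, and write $L=\ln n$. Denote by $\theta_0$ and $\theta_{(j,l)}$ the coefficients of $s_1-s_2$ in the Haar basis $\{\varphi_0,\varphi_{(j,l)}\}$. Fix $R,R'>0$ and $R''\ge2$. Let $\mathcal S$ be the set of pairs with $0\le s_1,s_2\le R''$ and
$$\sum_l\theta_{(j,l)}^2\le R^22^{-2j\delta}\quad(j\ge0),\qquad\sum_{j,l}\theta_{(j,l)}^2\mathbf 1_{\theta_{(j,l)}^2\le t}\le R'^2t^{\frac{2\gamma}{2\gamma+1}}\quad(t>0).$$
These are the Besov and weak Besov conditions of Fromont et al. (2011). We assume throughout that
$$\frac{\gamma}{2\gamma+1}\le\delta<\frac\gamma2 .\tag{2}$$

The uniform separation rate $\rho(\Phi)$ is the infimum of the $\rho$ such that $\mathbb P_{s_1,s_2}(\Phi=0)\le\beta$ for all pairs in $\mathcal S$ with $\|s_1-s_2\|_2>\rho$. One projection kernel achieves $n^{-2\delta/(4\delta+1)}$. Under (2), thresholding achieves the faster rate $n^{-\gamma/(2\gamma+1)}$ up to a logarithm, and this is minimax (Fromont et al., 2011, 2013).

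### 4.1. The trade-off for fixed and learned kernels

We consider two classes of level $\alpha$ tests (1) with at most $M$ kernels. The class $\mathcal T_1(M)$ allows learned symmetric kernels such that, when $s_1=s_2=1$, with probability at least $1-n^{-1/2}$,
$$\lambda_{\min}(G_{K_m})\ge-L^{-8}\|G_{K_m}\|_F\quad\text{for all }m.\tag{3}$$
The class $\mathcal T_2(M)$ allows fixed, nonzero, bounded Mercer kernels such that
$$\sup_zK_m(z,z)\le L^{-11}\,n\,\|K_m\|_{\mathbb L^2([0,1]^2)} .\tag{4}$$

A Mercer kernel bounded by one satisfies the inequality in (3) whenever $\|G_K\|_F\ge L^8$. Condition (4) holds for Gaussian kernels with bandwidth at least $CL^{22}/n^2$, and for Dirichlet kernels of dimension at most $n^2L^{-22}$. It also holds for the projection onto any nonempty subset of the first $2^J\le nL^{-11}$ Haar functions, whose squares sum to $2^J$.

For $\kappa\in\{1,2\}$, define
$$\rho_\kappa(n,M)=\max\Big\{n^{-\frac{\gamma}{2\gamma+1}},\ \min\Big(n^{-\frac{2\delta}{4\delta+1}},\ (n^2M)^{-\frac1{4+1/\delta+\kappa/\gamma}}\Big)\Big\}.$$

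**Theorem 3** *Assume (2), and let $\alpha,\beta>0$ satisfy $4\alpha+\beta<1$. There are $n_0$ and $C$, depending only on $\alpha$, $\beta$ and the parameters of $\mathcal S$, such that for $n\ge n_0$, $1\le M\le n$ and $\kappa\in\{1,2\}$,*
$$L^{-12}\rho_\kappa(n,M)\le\inf_{\Phi\in\mathcal T_\kappa(M)}\rho(\Phi)\le CL^6\rho_\kappa(n,M).$$
*The upper bounds are attained by Haar projection kernels with wild bootstrap critical values. For $\kappa=1$, the kernels are drawn independently of the data.*

*Comments.*

1. Up to logarithms, nothing is gained over a single kernel until $M=n^{2\kappa\delta/(\gamma(4\delta+1))}$. The minimax rate is first reached at $M=n^{(\gamma/\delta+\kappa-2)/(2\gamma+1)}$. For $\gamma=1$ and $\delta=1/3$, this gives:

| Kernels | Rate $n^{-2/7}$ until | Intermediate rate | Rate $n^{-1/3}$ from |
|---|---|---|---|
| Fixed, under (4) | $M=n^{4/7}$ | $(n^2M)^{-1/9}$ | $M=n$ |
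| Learned, under (3) | $M=n^{2/7}$ | $(n^2M)^{-1/8}$ | $M=n^{2/3}$ |

2. When $\delta=\gamma/(2\gamma+1)$, a fixed Mercer collection satisfying (4) needs $n^{1-o(1)}$ kernels to be minimax. No change of basis, weights or calibration avoids this, even when the smoothness is known.

3. Randomization divides the number of kernels needed for the minimax exponent by $n^{1/(2\gamma+1)}$. The hardest alternatives have many significant coefficients, so it suffices to inspect a random fraction of the basis. We borrow the idea of subsampling at all dyadic rates from streaming algorithms (Indyk and Woodruff, 2005).

4. We have not optimized the powers of $L$, and the theorem should be read as a statement about exponents.

### 4.2. Arbitrary kernels and combination rules

**Theorem 4** *Assume (2), and let $\alpha,\beta>0$ satisfy $\alpha+\beta<1$. There is $n_0$, depending only on $\alpha$, $\beta$ and the parameters of $\mathcal S$, such that the following holds for $n\ge n_0$ and $M\ge1$. Let $K_1,\dots,K_M$ be arbitrary learned symmetric kernels. If a level $\alpha$ test $\Phi$ is a function of $Z$, $U$ and the $M$ decisions $\mathbf 1\{T_{K_m}>q_m\}$, then*
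$$\rho(\Phi)\ge L^{-12}\,(nM^{18})^{-\frac{2\delta}{4\delta+1}} .$$

Thus $n^{o(1)}$ decisions cannot improve the single-kernel exponent. A Monte Carlo $p$-value with $B$ replicates is determined by $B$ decisions. The same conclusion therefore holds for any combination of $n^{o(1)}$ such $p$-values with $B=n^{o(1)}$.

We do not expect the exponent 18 to be sharp. We do not know whether the lower bounds of Theorem 3 hold for arbitrary kernels.

## Appendix A. Proof of Proposition 1

We use the Hanson–Wright inequality (Rudelson and Vershynin, 2013). If $w$ has independent centered coordinates bounded by 2, then with probability at least $1-2e^{-\ell}$,
$$|w^\top Aw-\mathbb E\,w^\top Aw|\le C\big(\sqrt\ell\,\|A\|_F+\ell\|A\|_{\rm op}\big).\tag{5}$$
Small absolute constants $a,b,c_0$ will be chosen in this order. The constants $C$ do not depend on them.

We may assume that $P_0(\mathcal R)\le1/4$. Zero matrices then contribute empty sets, so we discard them and normalize $\|G_m\|_F=1$. Under $P_0$, the form $Q_m(x)=x^\top G_mx$ has mean 0 and variance 2. Cantelli's inequality gives $P_0(Q_m>-0.9)\ge0.81/2.81>1/4$. Hence $q_m>-0.9$ for every $m$.

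**A lower bound on the gradient.** Fix $m$, drop it from the notation, and put $\tau=c_0\ell^{-7}$. We claim that with probability at least $1-Ce^{-\ell}$,
$$|Q(w)|\le C\ell,\qquad\|Gw\|_\infty\le C\sqrt{\tau\ell},\tag{6}$$
$$Q(w)\ge-0.95\ \Longrightarrow\ \|Gw\|_2\ge g:=\frac a{10\ell}.\tag{7}$$

The first bound in (6) follows from (5). For the second, let $G_+$ and $G_-$ be the positive and negative parts of $G$. The zero diagonal gives $(G_+)_{ii}=(G_-)_{ii}\le\tau$. Since $\|G\|_{\rm op}\le1$, we have $G^2\preceq G_++G_-$, so each row of $G$ has squared norm at most $2\tau$. Hoeffding's inequality and a union bound over the $N\le e^\ell$ rows apply.

For (7), put $h=a^2\ell^{-3/2}$ and take $c_0\le a^2$, so that $\tau\le h$. Let $A$ be the spectral part of $G$ with eigenvalues above $h$, and let $B=G-A$. Then $\|B\|_{\rm op}\le h$ and $\|Gw\|_2^2=\|Aw\|_2^2+\|Bw\|_2^2$. For small $c_0$, we also have $\mathbb Ew_i^2\ge0.99$.

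Suppose first that $\|B\|_F\ge a/\ell$. Then $\sqrt\ell\,h\le a\|B\|_F$, and (5) applied to $B^2$ gives
$$\|Bw\|_2^2\ge\big(0.99-C(a+a^2)\big)\|B\|_F^2\ge g^2$$
for small $a$.

Suppose next that $\|B\|_F<a/\ell$. Then $\operatorname{tr}A\ge\|A\|_F\ge0.99$. Since $B_{ii}=-A_{ii}\le0$, we get $\mathbb E\,w^\top Bw\le-0.98$. By (5), $w^\top Bw\le-0.98+Ca\le-0.97$. If $Q(w)\ge-0.95$, it follows that $w^\top Aw\ge0.02$, and so $\|Aw\|_2^2\ge0.02h\ge g^2$. This proves (7).

**A perturbation with uniform law.** Put $p=b\ell^{-4}$ and $t=1-2p$, and take $c_0\le b$. Then $t|w_i|\in[1-3p,1-p]$. Given $y$, draw independent signs $x_i$ with means $tw_i$. Unconditionally these signs are independent and centered, so $x$ has law $P_0$.

Given $y$, the vector $e=x-tw$ has independent centered coordinates, bounded by 2, with variances in $[p,6p]$. Moreover,
$$Q(x)-Q(w)=2t\langle Gw,e\rangle+(t^2-1)Q(w)+Q(e).$$

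Fix $y$ satisfying (6) and $\|Gw\|_2\ge g$. The standard deviation of $\langle Gw,e\rangle$ is at least $\sqrt p\,g=a\sqrt b\,\ell^{-3}/10$. Its summands are bounded by $C\sqrt{c_0}\,\ell^{-3}$. If $c_0$ is small compared with $a^2b$, the Berry–Esseen theorem gives
$$\mathbb P\big(\langle Gw,e\rangle\ge\sqrt p\,g/4\mid y\big)\ge1/3 .$$

Also $\mathbb E[Q(e)^2\mid y]\le72p^2$, so $|Q(e)|\le30p$ except with probability at most $1/12$. On that event,
$$|(t^2-1)Q(w)+Q(e)|\le Cb\ell^{-3}\le\sqrt p\,g/8,$$
provided $b$ is small compared with $a^2$. Since $2t\ge1$, taking $c_0\le a\sqrt b/80$ yields
$$\mathbb P\big(Q(x)\ge Q(w)+c_0\ell^{-3}\mid y\big)\ge1/4 .\tag{8}$$

**Conclusion.** Let $\mathcal E$ be the event that, for all $m$, (6) and (7) hold and $Q_m(y)-Q_m(w)\le c_0\ell^{-3}$. On $\mathcal E\cap\{y\in\mathcal R\}$, some $m$ satisfies $Q_m(w)>q_m-c_0\ell^{-3}>-0.95$. By (7) and (8), $\mathbb P(x\in\mathcal R\mid y)\ge1/4$ on this event. Therefore $\mathbb P(\mathcal E\cap\{y\in\mathcal R\})\le4P_0(\mathcal R)$. Adding $\mathbb P(\mathcal E^c)$ proves the proposition. ∎

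## Appendix B. Proof of Theorem 2

Norms and scalar products of functions of $z$ are taken with respect to $\pi$, and $K$ also denotes its integral operator. For a Mercer kernel, Cauchy–Schwarz and $\|K\|_{\rm op}\le\|K\|_2$ give
$$(Kf)(z)^2\le K(z,z)\langle Kf,f\rangle,\quad\|Kf\|_2^2\le\|K\|_2\langle Kf,f\rangle,\quad\|K(z,\cdot)\|_2^2\le K(z,z)\|K\|_2 .\tag{9}$$
The first inequality holds for every $f\in\mathbb L^2(\pi)$, and the third follows from it by taking the supremum over $\|f\|_2=1$.

We also need a deviation bound. Let $X_1,\dots,X_N$ be i.i.d., let $h$ be bounded and symmetric, and put $h_1(x)=\mathbb Eh(x,X_1)$. For $\ell\ge1$, with probability at least $1-Ce^{-\ell}$,
$$\begin{aligned}\Big|\sum_{i\ne j}h(X_i,X_j)-N(N-1)\mathbb Eh\Big|\le C\ell^2\Big(&N^{3/2}\|h_1\|_2+N\|h_1\|_\infty+N\|h\|_2\\&+\sqrt N\sup_x\|h(x,\cdot)\|_2+\|h\|_\infty\Big).\end{aligned}\tag{10}$$
This combines Bernstein's inequality for the linear part of the Hoeffding decomposition with the inequality of Giné et al. (2000) for the canonical part. See also Houdré and Reynaud-Bouret (2003).

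Put $\ell=\ln(2\bar nM)$ and condition on a value $N\in[\bar n/2,2\bar n]$. This range has probability at least $1-4/\bar n$. Fix one kernel and normalize $B_K=1$. Then
$$\|K\|_2=1/\bar n,\qquad|K|\le\zeta,\qquad|f|\le\zeta,\qquad\langle Kf,f\rangle\le\zeta/\bar n^2 .$$

We apply (10) to the marked points $(z,y)$, with $w=y-f(z)$, for two choices of $h$.

* For $h=K(z,z')^2$, we have $\mathbb Eh=\bar n^{-2}$ and $h_1=\|K(z,\cdot)\|_2^2$.
* For $h=K(z,z')(yy'-ww')$, we have $\mathbb Eh=\langle Kf,f\rangle$ and $h_1=y\,(Kf)(z)$.

In both cases $|h|\le3\zeta|K|$, and (9) gives $\|h_1\|_\infty\le\zeta/\bar n$ and $\|h_1\|_2^2\le\zeta/\bar n^3$. The right side of (10) is therefore at most $C\ell^2\sqrt\zeta=C\sqrt c\,\ell^{-3}$.

Let $y$ now denote the vector of marks, and let $w$ be its centered version given $Z$. Since $3/16\le N(N-1)/\bar n^2\le4$, for small $c$ we obtain, with probability at least $1-Ce^{-\ell}$,
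$$\|G_K\|_F\ge1/4,\qquad y^\top G_Ky-w^\top G_Kw\le c_0\ell^{-3}/4 .$$
The full Gram matrix is positive semidefinite, with diagonal at most $\zeta$. The first bound thus implies
$$\lambda_{\min}(G_K)\ge-\zeta\ge-4\zeta\|G_K\|_F .\tag{11}$$

Take a union bound over the kernels. Apply Proposition 1 conditionally on $(Z,U)$ whenever (11) holds for all of them, and integrate. The expectation of $P_0(\mathcal R)$ is the rejection probability under the averaged intensities, so it is at most $\alpha$. The remaining terms total at most $4/\bar n+CMe^{-\ell}\le C/\bar n$. ∎

## Appendix C. Proof of Theorem 3

Constants may now depend on $\alpha$, $\beta$ and the parameters of $\mathcal S$. We take $n$ large, and all estimates are uniform in $M$.

### C.1. Upper bounds

Theorem 4 of Fromont et al. (2012), used at level $\alpha/M$, gives the following. The bootstrap test based on the projection onto a set $\Lambda'$ of Haar functions rejects with probability at least $1-\beta/2$ if
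$$n\sum_{\lambda\in\Lambda'}\theta_\lambda^2\ge CL\sqrt{|\Lambda'|}.\tag{12}$$
A union of at most $M$ such tests has level $\alpha$.

Put $\rho=L^6\rho_\kappa(n,M)$, $k=\rho^{-1/\gamma}$ and $t=\rho^2/k$. Let $D$ be the smallest power of two at least $\rho^{-1/\delta}$, and let $\Lambda$ index the first $D$ Haar functions. We have $nt\ge L^{12}$, and (2) gives $D\le2/t\le nL^{-11}$.

All nonempty subsets of $\Lambda$ therefore give kernels satisfying (4). By the proof of (11), any collection of at most $n$ of them, drawn independently of $Z$, satisfies (3) with probability at least $1-C/n$.

The squared coefficients outside $\Lambda$ sum to at most $C\rho^2$. The squared coefficients not exceeding $t$ sum to at most $R'^2\rho^2+t$. Hence, if $\|s_1-s_2\|_2\ge C'\rho$ with $C'$ large, the set $S=\{\lambda\in\Lambda:\theta_\lambda^2>t\}$ satisfies $\sum_S\theta_\lambda^2\ge\rho^2$.

If the minimum in the definition of $\rho_\kappa$ is its first term, the single set $\Lambda$ satisfies (12). Otherwise $M$ exceeds a fixed positive power of $n$, and
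$$n\rho^2\ge L^{12}\max\Big(k,\sqrt{Dk^\kappa/(2M)}\Big).\tag{13}$$

**Fixed kernels.** Partition $\Lambda$ into at most $M$ sets of size at most $\lceil D/M\rceil$. A set meeting $S$ has $\sum\theta_\lambda^2>\rho^2/k$. It satisfies (12), by (13) with $\kappa=2$.

**Random kernels.** We first show that, for some power of two $i\le k$, at least $i$ coefficients in $\Lambda$ satisfy
$$\theta_\lambda^2\ge\frac{\rho^2}{2i(1+\ln k)} .\tag{14}$$
If $|S|\ge k$, take the largest such $i$. If $|S|<k$, the bound on the harmonic sum gives a $j\le|S|$ for which the $j$-th largest square is at least $\rho^2/(j(1+\ln k))$. Round $j$ down to a power of two.

There are at most $2L$ possible values of $i$. For each of them, draw $M'=\lfloor M/(2L)\rfloor$ independent uniform subsets of $\Lambda$ of size
$$b_i=\min\Big(D,\Big\lceil\frac{D\ln(2/\beta)}{iM'}\Big\rceil\Big).$$
One subset misses $i$ given indices with probability at most $(1-b_i/D)^i$. So, for the value of $i$ in (14), some subset contains one of those coefficients with probability at least $1-\beta/2$. Since $i\sqrt{b_i}\le k+C\sqrt{LDk/M}$, this subset satisfies (12), by (13) with $\kappa=1$.

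### C.2. A family of alternatives

Let $n^{-\gamma/(2\gamma+1)}\le\rho\le n^{-2\delta/(4\delta+1)}$, and let $c'\le1$ be a small constant. Redefine $k$ and $D=2^J$ as the largest powers of two such that
$$k\le c'\rho^{-1/\gamma},\qquad D\le\rho^{-1/\delta}L^{-22}.$$
Put $r=\rho/\sqrt k$ and $\omega=n\rho^2/\sqrt D$. By (2),
$$k^2/D\to0,\qquad D\le nL^{-22},\qquad r\sqrt D\le CL^{-11}.$$

Choose a set $I$ of $D/2$ Haar indices at level $J$, and split it into $k$ equal groups. Draw $\lambda_i$ uniformly from the $i$-th group, and draw uniform signs $\xi_i$, all independently. Set
$$f=r\sum_{i=1}^k\xi_i\varphi_{\lambda_i},\qquad s_1=1+f,\qquad s_2=1-f .$$
Then $\|s_1-s_2\|_2=2\rho$ and $\|f\|_\infty\le CL^{-11}$. The law of $Z$ does not depend on $f$.

These pairs belong to $\mathcal S$. Indeed, $4\rho^2\le R^2D^{-2\delta}$ for large $n$, and $4\rho^2\le R'^2(4r^2)^{2\gamma/(2\gamma+1)}$ for small $c'$. To prove $\rho(\Phi)\ge\rho$, it suffices to find one such pair at which the power is below $1-\beta$.

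**The case $\rho=n^{-\gamma/(2\gamma+1)}$.** Here $nr^2\le C$. Let $f'$ be an independent copy of $f$. The likelihood ratio of the mixture with respect to $s_1=s_2=1$ has second moment
$$\mathbb E\,e^{2n\langle f,f'\rangle}=\Big(1+\frac{2k}D\big(\cosh(2nr^2)-1\big)\Big)^k\longrightarrow1 .$$
Every level $\alpha$ test thus has average power at most $\alpha+o(1)$. Hence
$$\rho(\Phi)\ge n^{-\gamma/(2\gamma+1)}\quad\text{whenever }\alpha+\beta<1.\tag{15}$$

**Moments given $Z$.** With probability $1-o(1)$, each dyadic interval of length $1/D$ contains at most $4n/D$ points. Call such a $Z$ *regular*. Then $N\le4n$, and the $N\times D$ matrix $\Psi=(\varphi_{(J,l)}(Z_i))$ has orthogonal columns of squared norm at most $4n$.

Put $u=(f(Z_i))_{i\le N}$. For a symmetric matrix $A$ not depending on $f$, let $A'=\Psi^\top A\Psi$. Then $\|A'\|_F\le4n\|A\|_F$ and
$$u^\top Au=r^2\sum_{i,j}\xi_i\xi_jA'_{\lambda_i\lambda_j}.$$
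Each index of $I$ is selected with probability $2k/D$. The mean of this expression is therefore at most $2r^2k\|A'\|_F/\sqrt D$ in absolute value. Its diagonal and off-diagonal parts are uncorrelated, so its variance is at most $r^4(2k/D+8k^2/D^2)\|A'\|_F^2$. Thus, for regular $Z$, with moments taken over $f$,
$$|\mathbb E\,u^\top Au|\le C\omega\|A\|_F,\qquad\operatorname{Var}(u^\top Au)\le\frac{C\omega^2}k\|A\|_F^2 .\tag{16}$$

### C.3. Lower bounds

Take $\rho$ equal to $L^{-12}$ times the minimum in the definition of $\rho_\kappa$. By (15), we may assume that $\rho\ge n^{-\gamma/(2\gamma+1)}$. The definitions of $k$ and $D$ give
$$\omega\Big(1+\sqrt{M/k^\kappa}\Big)\le CL^{11}\Big(n\rho^{2+\frac1{2\delta}}+\sqrt{n^2M\rho^{4+\frac1\delta+\frac\kappa\gamma}}\Big)\le CL^{-13}.\tag{17}$$

**Fixed kernels.** Here $I$ may depend on the kernels. Let $A_m$ be the $D\times D$ matrix with entries $\langle K_m\varphi_\lambda,\varphi_{\lambda'}\rangle/\|K_m\|_2$ at level $J$. It is positive semidefinite, with $\|A_m\|_F\le1$. Since $\sum_{m,\lambda}A_m(\lambda,\lambda)^2\le M$, we can choose $I$ so that
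$$A_m(\lambda,\lambda)\le\sqrt{2M/D}\quad\text{for all }m\text{ and all }\lambda\in I.$$

The sum $Y_m=\sum_iA_m(\lambda_i,\lambda_i)$ has independent nonnegative terms and mean at most $2k/\sqrt D$. Bernstein's inequality gives $Y_m\le C(k+L\sqrt M)/\sqrt D$ with probability at least $1-n^{-2}$.

The Frobenius and operator norms of a positive semidefinite matrix are at most its trace. Given the $\lambda_i$, inequality (5) therefore yields $\sum_{i,j}\xi_i\xi_jA_m(\lambda_i,\lambda_j)\le CLY_m$ with probability at least $1-2n^{-2}$. As $M\le n$, some realization of $f$ satisfies, for all $m$,
$$\frac{\mathbb E_{s_1,s_2}[T_{K_m}]}{\sqrt{B_{K_m}}}=\frac{2n\langle K_mf,f\rangle}{\|K_m\|_2}\le CL^2\omega\Big(1+\frac{\sqrt M}k\Big)\le CL^{-11}.$$
Together with (4) and the bound on $\|f\|_\infty$, this verifies the hypotheses of Theorem 2. The power at this alternative is at most $4\alpha+C/n<1-\beta$.

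**Learned kernels.** Take any fixed $I$. Condition on $(Z,U)$ such that $Z$ is regular and (3) holds. This event has probability $1-o(1)$, and the conditioning does not change the law of $f$. Normalize the nonzero matrices $G_m=G_{K_m}$ so that $\|G_m\|_F=1$.

Apply (16) and Chebyshev's inequality to the matrices $G_m$ and $G_m^2$, all of Frobenius norm at most one. With probability at least $1-C/L^2$ over $f$, for every $m$,
$$\max\big(u^\top G_mu,\ \|G_mu\|_2^2\big)\le C\omega+L\omega\sqrt{M/k}\le CL^{-12}.$$

For such an $f$, let $y$ be the vector of marks and $w=y-u$. Hoeffding's inequality gives, with probability at least $1-1/n$ and for every $m$,
$$y^\top G_my-w^\top G_mw=u^\top G_mu+2\langle G_mu,w\rangle\le CL^{-11/2}.$$
Proposition 1 with $\ell=3L$ bounds the conditional power by $4P_0(\mathcal R)+o(1)$. After integration over $f$ and $(Z,U)$, the average power is at most $4\alpha+o(1)<1-\beta$. ∎

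## Appendix D. Proof of Theorem 4

We need a variant of the regularity lemma of Diakonikolas et al. (2014).

**Lemma 5** *Let $p$ be a multilinear polynomial of degree at most two on $\{-1,1\}^N$, and let $0<\eta<1/2$. There is a decision tree of depth at most $C\eta^{-17}$ such that*
$$P_0\big(|p(x)|<c\eta^2\sigma(x)\big)\le2\eta,$$
*where $\sigma(x)$ is the standard deviation of $p$ on the leaf containing $x$. The constants are absolute.*

**Proof.** At a node of the tree, let $\sigma$ be the standard deviation of $p$ on the corresponding subcube. Call the node *bad* if $\mathbb P(|p|<c\eta^2\sigma)>\eta$ on that subcube. The influence of a variable is the sum of the squared coefficients of the monomials containing it.

If $\sigma>0$ and all influences are at most $\iota\sigma^2$, then Theorem 2.1 of Mossel et al. (2010) and the inequality of Carbery and Wright (2001) give
$$\mathbb P(|p|\le v\sigma)\le C(\sqrt v+\iota^{1/16})\qquad(v>0).$$
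For small $c$, a bad node therefore has a variable of influence at least $\iota\sigma^2$, where $\iota=c\eta^{16}$. The tree queries such a variable at each bad node and stops at the other nodes.

The sum $V$ of the influences lies in $[\sigma^2,2\sigma^2]$. A query preserves the other influences on average, so it multiplies $V$ by at most $1-\iota/2$ on average. At a bad node, Chebyshev's inequality gives $|\mathbb Ep|\le2\sigma/\sqrt\eta$, and hence $\mathbb Ep^2\le5V/\eta$.

Start from any bad node, and take expectations on its subcube. Let $\mathcal B$ be the event that the next $T=\lceil2\iota^{-1}\ln(20/\eta)\rceil$ nodes are all bad. Then
$$\mathbb E[p^2\mathbf 1_{\mathcal B}]\le\frac{10}\eta(1-\iota/2)^T\,\mathbb Ep^2\le\tfrac12\mathbb Ep^2 .$$
Bonami's inequality $\mathbb Ep^4\le81(\mathbb Ep^2)^2$ and Cauchy–Schwarz give $\mathbb P(\mathcal B^c)\ge1/324$. Truncating the tree at depth $T\lceil324\ln(1/\eta)\rceil$ leaves bad leaves of total probability at most $\eta$, which proves the lemma. ∎

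Use the alternatives of Appendix C.2, with any fixed $I$ and
$$\rho=L^{-12}(nM^{18})^{-2\delta/(4\delta+1)}.$$
By (15), we may assume that $\rho\ge n^{-\gamma/(2\gamma+1)}$. Then $\omega\le CL^{-13}M^{-18}$ and $nr^2\ge1$. Condition on $(Z,U)$ with $Z$ regular. By (16) and the definition of $f$,
$$\mathbb E|u^\top Au|\le C\omega\|A\|_F,\qquad\mathbb E|u_i|\le\frac{2kr}{\sqrt D}=\frac{2\omega}{nr}\le\omega .\tag{18}$$

Let $x$ be uniform on the cube and independent of $f$. Independently for each $i$, set $y_i=\operatorname{sign}(u_i)$ with probability $|u_i|$, and $y_i=x_i$ otherwise. Then $x$ and $y$ are the marks under the null and under the alternative, respectively. Put $w=y-u$.

Fix $m$, and apply Lemma 5 to $p(x)=x^\top G_{K_m}x-q_m$. The set of queried coordinates depends only on $x$. By (18), $x$ and $y$ agree on it except with probability at most $C\eta^{-17}\omega$.

Now condition on the leaf of $x$. On this leaf, write $p=\mu+\langle a,x\rangle+x^\top Gx$, where $G$ is symmetric with zero diagonal, and $a$ and $G$ vanish on the queried coordinates. Thus $\sigma^2=\|a\|_2^2+2\|G\|_F^2$. If $y$ lies in the same leaf, then $p(y)-p(x)$ equals
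$$W=\langle a,u\rangle+u^\top Gu+2\langle Gu,w\rangle+\langle a,w-x\rangle+(w^\top Gw-x^\top Gx).$$

Given $u$ and the leaf, the unqueried pairs $(w_i,x_i)$ are independent and centered. Applying (18) to $aa^\top$, $G$ and $G^2$ bounds the $\mathbb L^1$ norm of the first three terms by $C\sqrt\omega\,\sigma$. For the last two, note that
$$\mathbb E[(w_i-x_i)^2\mid u]\le2|u_i|,\qquad\mathbb E[(w_iw_j-x_ix_j)^2\mid u]\le4(|u_i|+|u_j|).$$
Summands with distinct indices, or with distinct unordered pairs of indices, are orthogonal. Using (18) again, we obtain $\mathbb E|W|\le C\sqrt\omega\,\sigma$.

If $\sigma=0$, then $p$ is constant on the leaf. Otherwise we apply Markov's inequality to $W$. With Lemma 5, this gives
$$\mathbb P\big(\mathbf 1_{p(x)>0}\ne\mathbf 1_{p(y)>0}\big)\le2\eta+C\eta^{-2}\sqrt\omega+C\eta^{-17}\omega\le C\omega^{1/18},$$
on choosing $\eta=\omega^{1/18}$.

The coupling does not depend on $m$. All $M$ decisions therefore coincide except with probability at most $CM\omega^{1/18}=o(1)$. The average power is at most $\alpha+o(1)<1-\beta$, so $\rho(\Phi)\ge\rho$. ∎
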